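# Approximation Limits for Average Cost Control of Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately approximate linear programming, or any other efficient method, can solve the average cost control problem for an open multiclass queueing network. If no station has load above $\rho$, a linear program with one basis function bounds the optimal cost to within a factor $1/(1-\rho)$, and processor sharing performs within the same factor. We show that this elementary guarantee is best possible up to a factor of four. For every fixed rational $\rho\in[3/4,1)$, approximating the optimal cost within $1/(4(1-\rho))$ is NP-hard. When the load may vary, approximation within $2^{(\log n)^{1-\varepsilon}}$ is NP-hard, where $n$ is the number of buffers. Both results hold for feedforward networks with fixed routes and polynomially bounded data. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same limits apply to efficiently computable policies with polynomial mixing time.

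## 1 Introduction

Approximate linear programming (ALP) restricts the linear program for a Markov decision problem (MDP) to the span of a few basis functions. For an average cost problem it produces a lower bound on the optimal cost and a policy. Queueing network control has been one of its main applications.

The guarantees known for ALP are relative ones. De Farias and Van Roy [6] and Desai et al. [9] bound the discounted error by a multiple of the best fit error of the basis. Veatch [20] proves such a bound for average cost and gives a performance bound involving mixing times, strengthening one in [8]. He stresses that these guarantees should scale to large problems, and proposes extending them to countable state spaces, where queueing networks lie. A relative bound, however, leaves the underlying question open: with the best basis and the best way of handling the constraints, how close to the optimal cost can one be sure of getting?

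There is a simple benchmark. Let $\lambda_0$ be the cost that would be incurred if no job ever waited, and let $\rho$ be the largest station load. An ALP with one linear basis function certifies that the optimal cost is at least $\lambda_0$. Processor sharing costs at most $\lambda_0/(1-\rho)$. The bound ignores congestion and the policy ignores the holding costs, so one would expect optimization to give a much better guarantee.

Our main result is that it cannot, unless $\mathrm P=\mathrm{NP}$. At any fixed load $\rho\ge3/4$, it is NP-hard to distinguish networks in which the cost of waiting can be almost eliminated from networks in which every policy costs more than $\lambda_0/(4(1-\rho))$. The best ratio attainable in polynomial time therefore lies between

$$\frac1{4(1-\rho)}\qquad\text{and}\qquad\frac1{1-\rho}.$$

We obtain three further results. A guarantee that does not depend on the load must deteriorate almost polynomially with the number of buffers. An efficient policy that beats these ratios must have a superpolynomial mixing time. Finally, the difficulty persists when a good basis is supplied. The proofs rest on a construction that makes the optimal cost of a network nearly equal to the value of a prescribed combinatorial problem. Its lower bound is an explicit feasible solution of an ALP.

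ALP goes back to Schweitzer and Seidmann [19]. Linear programming bounds for networks were developed by Bertsimas et al. [4], Kumar and Kumar [16], and Veatch [21]. The closest complexity result is that of Papadimitriou and Tsitsiklis [18], on exact optimization of closed networks. Our reductions start from theorems of Guruswami and Lee [12] and Dinur and Safra [10].

Section 2 describes the model and Section 3 the ALP and the benchmark. The construction is in Section 4, and the limits on error and performance are in Section 5. Section 6 compares them with earlier results and Section 7 lists what remains open. One lemma is proved in the Appendix.

## 2 Average cost queueing networks

Jobs of finitely many types arrive in independent Poisson streams. Each type follows a fixed route through single-server stations. Each step of each route is a class $i\in\{1,\dots,n\}$ with its own unlimited buffer, an exponential service time of rate $\mu_i$, and a holding cost rate $c_i>0$.

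Let $\rho_i$ be the arrival rate of the type of class $i$ divided by $\mu_i$. The load of a station is the sum of $\rho_i$ over its classes. The load $\rho$ of the network is the largest station load, and we assume $\rho<1$. A network is *feedforward* if its stations can be numbered so that every route is strictly increasing. A family of networks has *polynomial data* if all rates and costs are ratios of integers bounded by a fixed polynomial in $n$.

The state $x\in\mathbb Z_+^n$ lists the queue lengths. An action $a\in\mathcal A(x)$ assigns effort $a_i\ge0$ to each class, with total effort at most one at each station and $a_i=0$ if $x_i=0$. Class $i$ then completes service at rate $\mu_ia_i$. Preemption and idling are allowed. Write $(\mathcal G_ah)(x)$ for the expected rate of change of $h$ in state $x$ under action $a$.

A policy $u$ may be randomized and may depend on the past. Starting from the empty network, define

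$$J_u(T)=E_u\int_0^T c\cdot x_t\,dt,\qquad \lambda_u=\limsup_{T\to\infty}\frac{J_u(T)}T,\qquad \lambda^*=\inf_u\lambda_u .$$

We use a one-sided version of the mixing time in [8] and [20],

$$z_u=\sup_{T\ge0}\,\big(J_u(T)-\lambda_uT\big).$$

An algorithm approximates $\lambda^*$ within a factor $R$ if it returns a number between $\lambda^*/R$ and $\lambda^*$.

## 3 Approximate linear programs for networks

Given basis functions $\phi_1,\dots,\phi_K$, let $\Phi r=\sum_kr_k\phi_k$. The average cost ALP is

$$\text{(ALP)}\qquad \max_{\lambda,r}\ \lambda\quad\text{s.t.}\quad c\cdot x+(\mathcal G_a\Phi r)(x)\ge\lambda\ \text{ for all }x\text{ and }a\in\mathcal A(x).$$

Denote its value by $\lambda_A^*$. Call $(\lambda,h)$ *feasible* if these constraints hold with $h$ in place of $\Phi r$. On a countable state space, a growth condition is needed for a feasible $\lambda$ to be a lower bound; see [21]. The following version also covers finite horizons.

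**Lemma 1** *Suppose $(\lambda,h)$ is feasible, $\lambda\ge0$, and $|h(x)|\le H\,c\cdot x$ for some $H>0$ and all $x$. Then $J_u(T)\ge\lambda(T-H)$ for all $u$ and $T$. In particular, $\lambda\le\lambda^*$.*

**Proof.** Transition rates are bounded and the number of jobs is at most the number of arrivals, so Dynkin's formula applies. Since $h(0)=0$, it gives $J_u(T)+E_uh(x_T)\ge\lambda T$. Also $E_uh(x_T)\le HJ_u'(T)$ for almost every $T$. Hence

$$\big(e^{T/H}J_u(T)\big)'\ge\lambda Te^{T/H}/H .$$

Integrating gives $J_u(T)\ge\lambda(T-H+He^{-T/H})$. ■

Let $\lambda_0=\sum_ic_i\rho_i$. Define $h_0(x)=\sum_ix_i\sum_{l}c_l/\mu_l$, where $l$ runs over $i$ and the later classes on its route. The benchmark follows from classical results.

**Theorem 1** *The ALP with the single basis function $h_0$ and the processor sharing policy satisfy*

$$\lambda_0\le\lambda_A^*\le\lambda^*\le\lambda_{PS}\le\frac{\lambda_0}{1-\rho}.$$

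**Proof.** We have $\mathcal G_ah_0=\lambda_0-c\cdot a$ and $a\le x$, so $(\lambda_0,h_0)$ is feasible. Lemma 1 gives the second inequality. Under processor sharing, the stationary mean of $x_i$ is $\rho_i$ divided by one minus the load of its station; see Baskett et al. [3] or Kelly [14]. ■

If processor sharing is started with fictitious jobs drawn from its stationary distribution, its expected cost rate never exceeds $\lambda_{PS}$. The ratio $1/(1-\rho)$ is thus attained with $z_u=0$.

## 4 Networks that solve a time-sharing problem

A *time-sharing problem* has a finite set of resources, a nonempty subset $V$ of them, and a finite set $F$ of activities. Running activity $f$ at unit speed uses $A_{jf}\ge0$ of resource $j$, and no column of $A$ is zero. Activity $f$ must be run at average speed $b_f>0$. Each resource $v\in V$ also has work of its own, which must be done at average speed $d_v>0$. Put $d_j=0$ for $j\notin V$. We call $b$ and $d$ the demands and assume that

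$$Ab+d\le(1-\delta)\mathbf 1\qquad\text{for some }\delta>0. \tag{1}$$

A *mode* is a triple $(S,y,s)$, where $S\subseteq V$ is the set of resources open for their own work, and the speeds $y$ and $s$ satisfy

$$y\ge0,\qquad s\ge0,\qquad s_j=0\ \text{ for }j\notin S,\qquad Ay+s\le\mathbf 1 .$$

A mode costs $|S|$, whatever the speeds. The value of the problem is

$$\nu=\min\{E|S|:\ Ey\ge b,\ Es\ge d\}, \tag{2}$$

where the minimum is over probability distributions on modes. For each $S$ the modes form a polytope, so (2) is a finite linear program in the probabilities of the vertices.

Let $M\ge10$ be an integer that bounds $1/\delta$, the number of nonzero entries in each column of $A$, and all nonzero entries of $A,b,d$ and their reciprocals. Put $m=M^{16}$. The network $\mathcal N_M$ has one station for each resource. Each job type first visits a private station, called its *gate*.

* For each $f\in F$, *small jobs* arrive at rate $mb_f$. Their gate has service rate $2Mm$. They then visit the resources $j$ with $A_{jf}>0$, in a common fixed order, with service rates $m/A_{jf}$. Their holding cost after the gate is $M^{-7}$.
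* For each $v\in V$, *large jobs* arrive at rate $d_v$. Their gate has service rate $M^6$. They then visit station $v$, with service rate 1 and holding cost 1, and leave.
* The holding cost at every gate is $M^{-73}$.

The network is feedforward. Resource $j$ has load $(Ab+d)_j$, and each gate has load at most $1/2$.

The idea is as follows. Work can be stored almost for free at the gates. Storing an appreciable amount of work as small jobs inside the network is very expensive, so all steps of their route must run at nearly the same speed. A large job costs one while it is at its station, however slowly it is served.

The lower bound uses prices. A *price system* consists of vectors $\pi\in\mathbb R_+^F$ and $p\in\mathbb R_+^V$ and, for every $S\subseteq V$, resource prices $q^S\ge0$ such that

$$A^Tq^S\ge\pi,\qquad q_v^S\ge p_v\ \text{ for }v\in S. \tag{3}$$

Its value is

$$D=\pi\cdot b+p\cdot d+\min_{S\subseteq V}\big(|S|-\mathbf 1\cdot q^S\big). \tag{4}$$

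It is *$M$-bounded* if all entries of $\pi$ and $p$ are at most $M$ and, for each $f$, the vector $(q_j^S:A_{jf}>0)$ depends on $S$ only through its intersection with a fixed set of at most $M$ elements.

**Lemma 2** *For every $M$-bounded price system there is a function $h$ such that $(D,h)$ is feasible for $\mathcal N_M$ and $0\le h(x)\le M^{74}c\cdot x$.*

**Proof.** Let $S=S(x)$ be the set of stations in $V$ that hold a large job. Give each large job of type $v$ the value $p_v$. Give each small job of type $f$ the value

$$\frac1m\min\Big\{\pi_f,\ \sum_jA_{jf}q_j^{S}\Big\},$$

where the sum is over the resources at which its service is not yet complete. Let $h(x)$ be the total value of the jobs present. Every value is in $[0,M]$, which gives the bound on $h$.

By (3), a small job at its gate has value $\pi_f/m$ for every $S$. Thus arrivals increase $h$ at rate $\pi\cdot b+p\cdot d$, and passing a gate does not change the value of the job that passes.

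First hold $S$ fixed. A unit of effort at resource $j$ on small jobs of type $f$ produces completions at rate $m/A_{jf}$. Each lowers $h$ by at most $A_{jf}q_j^S/m$. Effort on a large job at $j$ is possible only if $j\in S$, and a unit of it lowers $h$ at rate $p_j\le q_j^S$. Hence service lowers $h$ at a total rate of at most $\mathbf 1\cdot q^S$.

Next consider changes in $S$. They occur only when a large job moves, and they affect only the values of small jobs past their gates. Let $Y$ be the number of those jobs. The value of each changes at rate at most $M(M^6+1)$, by at most $M/m$. The resulting decrease in $h$ has rate at most $2M^{-8}Y\le M^{-7}Y$. Therefore

$$\mathcal G_ah\ge\pi\cdot b+p\cdot d-\mathbf 1\cdot q^S-M^{-7}Y .$$

Adding $c\cdot x\ge|S|+M^{-7}Y$ proves feasibility. ■

The upper bound comes from a policy that switches slowly among modes. Its analysis is in the Appendix.

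**Lemma 3** *In $\mathcal N_M$, $\ \lambda^*\le\nu+(|V|+|F|)/M$.*

**Theorem 2** *Let $b_{\min}$ be the smallest positive demand. If in addition $M\ge|V|/(\delta b_{\min})$, then $\mathcal N_M$ satisfies*

$$\nu\le\lambda^*\le\nu+\frac{|V|+|F|}M ,$$

*and $J_u(T)\ge\nu(T-M^{74})$ for all $u$ and $T$.*

**Proof.** Duality for (2) gives $\pi,p\ge0$ with

$$\nu=\pi\cdot b+p\cdot d+\min_S\big(|S|-W(S)\big),$$

where $W(S)$ is the maximum of $\pi\cdot y+p\cdot s$ over modes with open set $S$. Duality for this maximum gives $q^S\ge0$ satisfying (3), with $\mathbf 1\cdot q^S=W(S)$. This price system has value $\nu$.

By (1), $(V,b/(1-\delta),d/(1-\delta))$ is a mode. Taking $S=V$ therefore gives

$$0\le\nu\le|V|-\delta(\pi\cdot b+p\cdot d).$$

So every entry of $\pi$ and $p$ is at most $|V|/(\delta b_{\min})\le M$. Since also $|V|\le M$, the price system is $M$-bounded. Apply Lemmas 1–3. ■

## 5 Limits on error and performance bounds

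We first fix the load. The reduction starts from the following result.

**Hypergraph coloring** (Guruswami and Lee [12, Theorem 1.1]). *For all integers $Q,k\ge2$ and $\eta>0$ there is an $\eta'>0$ such that, given a hypergraph $(V,\mathcal E)$ with $Qk$ vertices in each edge, it is NP-hard to distinguish the following cases.*

*Yes: the vertices can be colored with $k$ colors so that every edge has at least $Q-1$ vertices of each color.*

*No: every set of at least $\eta|V|$ vertices contains at least a fraction $\eta'$ of the edges.*

**Theorem 3** *Fix a rational $\rho\in[3/4,1)$ and $0<\varepsilon\le(1-\rho)/3$. For feedforward networks with polynomial data and load $\rho$, it is NP-hard to distinguish*

$$\lambda^*\le(1+\varepsilon)\lambda_0\qquad\text{from}\qquad\lambda^*\ge\frac{(1+2\varepsilon)\lambda_0}{4(1-\rho)} . \tag{5}$$

*In particular, approximating $\lambda^*$ within $1/(4(1-\rho))$ is NP-hard.*

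*Under randomized reductions, this remains true when route lengths and the number of classes per station are bounded, and all rates and costs come from a finite set. These bounds and this set depend only on $\rho$ and $\varepsilon$.*

**Proof.** Let $\delta=1-\rho$ and let $k\ge2$ be an integer nearest to $1/(2\delta)$. Then

$$\frac{k(1-k\delta)}{\rho}=\frac1\rho\left[\frac1{4\delta}-\delta\Big(k-\frac1{2\delta}\Big)^2\right]\ge\frac{1-\delta^2}{4\delta\rho}=\frac{1+\delta}{4\delta}.$$

Put $\gamma=(Q-1)/(Qk)$, which tends to $1/k$ as $Q$ grows. Note that $k\delta\le5/8$ and $2\varepsilon<\delta$. We can thus fix $Q$ large and $\eta$ small so that

$$\frac k\rho\Big(1-\eta-\frac\delta\gamma\Big)>\frac{1+2\varepsilon}{4\delta}\qquad\text{and}\qquad1-\eta-\frac\delta\gamma>\frac13 . \tag{6}$$

Given a hypergraph, take the vertices and edges as resources, with one activity for each vertex. The capacity constraints are

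$$y_v+s_v\le1\quad(v\in V),\qquad\frac1{Qk-Q+1}\sum_{v\in e}y_v\le1\quad(e\in\mathcal E).$$

The demands are $b_v=\rho(1-1/k)$ and $d_v=\rho/k$. Each vertex has load $\rho$, and each edge has load $\rho(Qk-Q)/(Qk-Q+1)<\rho$. In $\mathcal N_M$,

$$\frac\rho k|V|\le\lambda_0\le\Big(\frac\rho k+\frac1M\Big)|V| . \tag{7}$$

In the Yes case, each color class $S$ gives a mode, with $s$ the indicator of $S$ and $y$ the indicator of $V\setminus S$. The edge constraints hold because every edge has at least $Q-1$ vertices in $S$. Use each of these modes with probability $\rho/k$, and use $(\emptyset,0,0)$ otherwise. This meets the demands, so Lemma 3 gives

$$\lambda^*\le\Big(\frac\rho k+\frac2M\Big)|V| . \tag{8}$$

For the No case we construct a price system. Set $\pi_v=p_v=1/\gamma$. Given $S$, scan the edges in a fixed order and select each one that is disjoint from $S$ and from those already selected. Let $U(S)$ be the union of the selected edges. Set

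$$q_e^S=\frac{Qk-Q+1}\gamma\ \text{ for selected }e,\qquad q_v^S=\frac1\gamma\ \text{ for }v\notin U(S),$$

and let all other prices be zero. Every activity is charged $1/\gamma$, either by its vertex or by a selected edge, and $S$ is disjoint from $U(S)$. Thus (3) holds.

Selecting an edge lowers the total price by $(Q-1)/\gamma=Qk$, so

$$\mathbf 1\cdot q^S=|V|/\gamma-|U(S)| .$$

The vertices outside $S\cup U(S)$ contain no edge. In the No case there are fewer than $\eta|V|$ of them, and (4) becomes

$$D=\min_S\big(|S|+|U(S)|\big)-\frac\delta\gamma|V|\ \ge\ \Big(1-\eta-\frac\delta\gamma\Big)|V| . \tag{9}$$

Take $M=|V|+|\mathcal E|+M_0$, where $M_0$ is a large constant. The price system is then $M$-bounded, and Lemmas 1 and 2 give $\lambda^*\ge D$. Now (6)–(9) imply (5).

For the last assertion, we first reduce the degrees. Start from the hardness result with $\eta/2$ in place of $\eta$, and sample $\lceil2|V|/\eta'\rceil$ edges independently. In the No case, a given set of at least $\eta|V|/2$ vertices contains no sampled edge with probability at most $e^{-2|V|}$. By a union bound, with high probability every such set contains one.

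At most $\eta|V|/2$ vertices have sampled degree above $\Delta=\lceil6Qk/(\eta\eta')\rceil$. Delete all edges that meet them. Every set of at least $\eta|V|$ vertices still contains an edge, which is all that (9) uses. The Yes case is unaffected.

Partition the remaining edges greedily into at most $Qk\Delta$ groups of pairwise disjoint edges, and scan them group by group. By induction on the group, whether an edge is selected depends only on the part of $S$ within distance $Qk\Delta$ of it. The price system is therefore $M$-bounded for a constant $M$. Taking this constant large enough gives (5), with all data independent of the size of the hypergraph. ■

The difficulty in Theorem 3 is present even when a good basis is known.

**Corollary 1** *The networks in Theorem 3 come with two basis functions, computable in polynomial time, for which $\lambda^*/3\le\lambda_A^*\le\lambda^*$. Approximating this $\lambda_A^*$ within $1/(4(1-\rho))$ is NP-hard.*

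**Proof.** Use $h_0$ and the function $h$ of Lemma 2 for the prices just constructed. Neither definition depends on which case holds. By Lemma 1, $\lambda_A^*\le\lambda^*$. In the Yes case, $\lambda_A^*\ge\lambda_0\ge\lambda^*/(1+\varepsilon)$. In the No case, $\lambda_A^*\ge D$, while $\lambda^*\le(1+2/M)|V|$ by Lemma 3. For large $M$, (6) and (9) give $\lambda_A^*\ge\lambda^*/3$. The same inequalities show that (5) holds with $\lambda_A^*$ in place of $\lambda^*$. ■

Next we let the load vary and ask for a guarantee in terms of $n$. For a formula built from AND and OR gates, let OPT be the least number of variables that must be true to satisfy it. The problem of computing OPT was studied by Alekhnovich et al. [1] and, in a scheduling form, by Goldwasser and Motwani [11].

**Monotone formulas** (Dinur and Safra [10]). *For every fixed $\varepsilon\in(0,1)$, given such a formula of size $N$ and an integer $\ell\ge1$, it is NP-hard to distinguish $\mathrm{OPT}\le\ell$ from $\mathrm{OPT}>2^{(\log N)^{1-\varepsilon}}\ell$.*

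**Theorem 4** *For every fixed $\varepsilon\in(0,1)$, approximating $\lambda^*$ within $2^{(\log n)^{1-\varepsilon}}$ is NP-hard for feedforward networks with $n$ classes and polynomial data.*

**Proof.** Let $N\ge2$ count the logic gates and leaves of the formula. We may assume that no logic gate has a repeated input. Call the logic gates and the distinct variables *nodes*. Number them consecutively so that the output is 1 and every node precedes its inputs. Put

$$\beta=\frac1{4N^3},\qquad\delta=\frac\beta{48N^2}.$$

Node $i$ has an activity with speed $y_i$ and demand $i\beta$. The set $V$ has one resource for each variable $v$, with $d_v=v\beta$.

A *requirement* is a pair $(i,L)$, where $L$ is a sum of speeds. An OR node $i$ has one requirement, with $L$ the sum of $y_g$ over its inputs $g$. An AND node $i$ has a requirement $(i,y_g)$ for each input $g$. A variable $v$ has the requirement $(v,s_v)$. There are at most $2N$ requirements.

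For each requirement, add an activity with speed $y'$ and two resources, with constraints

$$y'+y_i\le1,\qquad y'+L\le1 . \tag{10}$$

For a variable, the second of these is its resource in $V$. The new activity has demand $1-\delta-\bar L$, where $\bar L\le N^2\beta$ is $L$ evaluated at the demands. The second resource has load $1-\delta$. The first has no more, since $\bar L\ge i\beta$. Finally, add a resource with constraint $y_1/(2\beta)\le1$ and load $1/2$. We claim that

$$\mathrm{OPT}/4\le\nu\le\mathrm{OPT}+1 . \tag{11}$$

For the upper bound, let $S^*$ be a smallest satisfying set and let $\chi_i\in\{0,1\}$ be the resulting truth value of node $i$. Use the two modes

$$\begin{aligned}
&S=S^*,&&y_i=\beta\chi_i&&\text{with probability }1-1/N,\\
&S=V,&&y_i=N\beta\big(i-(1-1/N)\chi_i\big)&&\text{with probability }1/N .
\end{aligned}$$

In both, set $s_v=y_v$ and $y'=1-L$. Then $y_1=\beta$ and $L\le N^3\beta<1$. Every requirement satisfies $y_i\le L$. This follows from the truth values in the first mode, and from the fact that $y_i$ increases with $i$ in the second. Hence (10) holds. Also $Ey_i=i\beta$ and $Ey'=1-\bar L$, so the demands are met. The cost is at most $\mathrm{OPT}+1$.

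For the lower bound, take any distribution that meets the demands. Define the waste of a requirement as $w=1-y'-L\ge0$. Then $Ew\le\delta$, and (10) gives $y_i\le L+w$.

Suppose that $S$ does not satisfy the formula. Apply the last inequality repeatedly from the output, following every input of a false OR node and one false input of a false AND node. The process ends at variables outside $S$, where $s_v=0$. Each waste is counted at most $N$ times, so $y_1\le N\sum w$.

Markov's inequality gives $P(N\sum w\ge\beta/2)\le4N^2\delta/\beta=1/12$. Since $y_1\le2\beta$ and $Ey_1\ge\beta$, we have $P(y_1\ge\beta/2)\ge1/3$. Thus $S$ satisfies the formula with probability at least $1/4$, which proves (11).

Apply Theorem 2 with $M\ge|V|+|F|$ polynomial in $N$. The resulting network has $\mathrm{OPT}/4\le\lambda^*\le3\,\mathrm{OPT}$. Each of $n$ and $N$ is bounded by a polynomial in the other. For large $N$, the gap $2^{(\log N)^{1-\varepsilon/2}}/12$ is therefore more than twice $2^{(\log n)^{1-\varepsilon}}$. ■

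A policy might be good even though its cost is hard to compute. Indeed, a controller could spend exponentially long searching for good modes without affecting its long-run average cost. The next theorem shows that a long delay is unavoidable.

Call a rule that assigns a policy to each network *efficient* if, given the network, the controlled process on $[0,T]$ can be simulated in expected time polynomial in $n$ and $T$. This includes greedy policies whose value function approximation can be found and evaluated in polynomial time.

**Theorem 5** *Let $R$ be the ratio in Theorem 3 or Theorem 4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient rule achieves both $\lambda_u\le R\lambda^*$ and $z_u\le\mathrm{poly}(n)$ on the corresponding networks.*

**Proof.** Each reduction gives a computable threshold $\tau$, bounded away from zero, and a constant $\kappa>0$ with the following properties. In the Yes case, $R\lambda^*\le\tau$. In the No case, by Lemmas 1 and 2 or by Theorem 2, every policy satisfies

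$$J_u(T)\ge(1+4\kappa)\tau(T-M^{74})\qquad\text{for }T\ge M^{74}.$$

Suppose such a rule exists. For a sufficiently large polynomial $T$, its cost $J_u(T)/T$ is at most $(1+\kappa)\tau$ in the Yes case and at least $(1+3\kappa)\tau$ in the No case.

Holding costs are at most one, so the realized average cost is at most the number of arrivals by time $T$. Its variance is thus polynomially bounded. By Chebyshev's inequality, polynomially many simulations distinguish the two cases with probability at least $2/3$. ■

## 6 Relation to other bounds

To our knowledge, Theorems 1 and 3 are the first to determine the best approximation ratio for network control, as a function of the load, up to an absolute constant. Papadimitriou and Tsitsiklis [18] prove EXP-completeness for exact optimization of closed networks with routing decisions. That conclusion needs no complexity assumption, but it does not address approximation of holding costs in open networks. Moseley et al. [17] prove hardness of computing expected costs in a stochastic scheduling problem with finitely many jobs. For a single station, the problem considered here is solved by Klimov's index rule [15] and has an exact linear program [4].

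The error and performance bounds of [6], [8], [9], and [20] are consistent with our results, since they are stated in terms of a best fit error and, in some cases, an idealized distribution. Our results limit what their extensions to networks can deliver. No efficient procedure for choosing a basis and solving the program can guarantee a ratio independent of both the load and the size. By Theorem 5, the same is true of performance bounds with polynomial mixing times.

Corollary 1 also bears on constraint sampling. The guarantees in [7] and [9] use a distribution that depends on an optimal policy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient sampling scheme can recover the average cost ALP value within $1/(4(1-\rho))$ on all networks, even with $K=2$. Kane et al. [13] prove computational hardness despite a good basis in a different setting, finite horizon reinforcement learning.

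Heavy traffic results such as Dai and Lin [5] take a limit in the load with the structure of the network held fixed. Theorem 3 fixes the load and lets the network grow. It is a worst case statement, and does not conflict with the good numerical results obtained on particular networks by ALP [21] or by diffusion methods [2].

## 7 Open cases

We have not closed the factor of four between Theorems 1 and 3, and the time-sharing construction cannot close it. To see this, consider any time-sharing problem with loads at most $\rho=1-\delta$. Set $y=0$ with probability $\delta$ and $y=b/\rho$ otherwise. The capacity left at $v$ is 1 in the first case and at least $d_v/\rho$ in the second. If $d_v\le\delta$, it suffices to open $v$ with probability $d_v$. Otherwise it suffices to open it with probability

$$\delta+\frac{(d_v-\delta)\rho}{d_v}=1-\frac{\delta\rho}{d_v}\le\frac{d_v}{4\delta\rho}.$$

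Hence $\sum_vd_v\le\nu\le\sum_vd_v/(4\rho(1-\rho))$ for every time-sharing problem.

The construction also relies on holding costs that increase along routes and on the freedom to idle. It does not settle the case of equal holding costs, where the objective is mean delay. A much better guarantee may be possible there.

## Appendix: Proof of Lemma 3

Take a finitely supported optimal distribution in (2). With probability $M^{-2}$, replace the mode drawn by $(V,b/(1-\delta),d/(1-\delta))$. Since $\delta\ge1/M$, the new distribution satisfies

$$Ey\ge(1+M^{-3})b,\qquad Es\ge(1+M^{-3})d,\qquad E|S|\le\nu+M^{-2}|V| . \tag{12}$$

In every mode, $y_f\le M$ and $s_v\le1$.

*The policy.* Put $\xi=M^{-4}$. The controller keeps a current mode $(S,y,s)$ and redraws it from this distribution at the events of a Poisson process of rate $M^{-6}$. When effort is assigned to an empty buffer, the server leaves it unused and the controller simulates the completions that would have occurred.

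Small jobs of type $f$ receive effort $(1-\xi)A_{jf}y_f$ at resource $j$, giving completion rate $(1-\xi)my_f$. Their gate is run at completion rate $(1-\xi)^2my_f$.

For each $v\in V$ the controller keeps a bit $o_v$, initially zero. The gate of type $v$ works, at full effort, only when $o_v=0$ and $v\in S$. A completion there, real or simulated, sets $o_v=1$. While $o_v=1$, the large job class at station $v$ receives effort $(1-\xi)s_v+\xi$. A completion there resets $o_v$ to zero. The number of large jobs at station $v$ is thus at most $o_v$.

The total effort at a resource is at most $(1-\xi)+\xi=1$, so the policy is admissible.

*Small jobs past their gates.* Condition on the path of the mode, and measure time for type $f$ by $\int my_f\,dt$. Its buffers form a tandem line with service rates $1-\xi$, fed by a subset of a Poisson stream of rate $(1-\xi)^2$.

With common service clocks, adding arrivals or initial jobs can only increase each queue length. Comparison with the stationary tandem line fed by the whole stream shows that each buffer has mean at most $1/\xi$. There are at most $M$ buffers, so they cost at most $M\cdot M^4\cdot M^{-7}=M^{-2}$ for each type.

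*Large jobs past their gates.* The pair consisting of the mode and $o_v$ is a finite Markov chain. Two copies can be coupled in mean time at most $M^6+M^4$. Their modes agree after the first redraw, and unequal bits then meet at rate at least $\xi$. In particular, the stationary distribution is unique.

The set $\{o_v=1,\ v\notin S\}$ is entered at rate at most $M^{-6}$ and left at rate at least $\xi$. The set $\{o_v=0,\ v\in S\}$ is entered at rate at most 2 and left at rate at least $M^6$. In stationarity, therefore,

$$P(o_v=1,\ v\notin S)\le M^{-2},\qquad P(o_v=0,\ v\in S)\le2M^{-6}. \tag{13}$$

By (12) and (13), the average cost of these jobs is at most $\nu+2M^{-2}|V|$.

*Jobs at the gates.* At every gate, the mean rate of real and simulated completions exceeds the arrival rate by at least $M^{-5}$. For small jobs the excess is at least

$$mb_f\big[(1-\xi)^2(1+M^{-3})-1\big]\ge mb_f(M^{-3}-4M^{-4})\ge M^{-5}.$$

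For large jobs, the mean completion rate equals the rate at which $o_v$ is reset, which is at least $(1-\xi)E[s_vo_v]$. By (12) and (13), the excess is at least

$$d_v(M^{-3}-2M^{-4})-2M^{-6}\ge M^{-5}.$$

Fix a gate, with queue length $X$ and arrival rate $\alpha$. Let $\omega$ be the finite chain that drives it, namely the mode, together with $o_v$ for a large type. Let $\sigma(\omega)\le M^{17}$ be the completion rate and $\bar\sigma$ its stationary mean. The function

$$g(\omega)=-\int_0^\infty\big(E_\omega\sigma(\omega_t)-\bar\sigma\big)\,dt$$

has drift $\sigma(\omega)-\bar\sigma$. By the coupling above, its range has length at most $M^{17}(M^6+M^4)\le M^{24}$. Add a constant so that $0\le g\le M^{24}$.

The process $Z=X+g(\omega)$ has drift

$$\alpha-\bar\sigma+\sigma(\omega)1\{X=0\}.$$

It jumps at rate at most $M^{18}$, by at most $1+M^{24}$, and $Z\le M^{24}$ when $X=0$. Hence the drift of $Z^2$ is at most

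$$-2M^{-5}Z+2M^{41}+M^{18}(1+M^{24})^2\le-2M^{-5}Z+2M^{66}.$$

Dynkin's formula shows that the long-run average of $EX\le EZ$ is at most $M^{71}$. Each gate therefore costs at most $M^{-2}$.

Adding the three contributions gives

$$\lambda^*\le\nu+3M^{-2}|V|+2M^{-2}|F|\le\nu+\frac{|V|+|F|}M .\qquad■$$
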